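# Logistic Networks and the Price of Almost Best Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Networks with one hidden layer of $m$ logistic units do not have the best approximation property (Girosi and Poggio, 1989). We ask how large the weights must be to bring the $L_2$ error on the unit cube within $\epsilon$ of its infimum, when $\epsilon\to0$ with $m$ and the target fixed. For every $m\ge2$ and every input dimension, including one, we find a nonempty open set of continuous targets for which the answer is, up to constant factors,
$$\epsilon^{-(3\cdot2^{m-2}-1)}.$$
Exponents of this kind are typical in the sense of Baire. For a residual set of continuous targets, the exponent is at least $2^{(1-o(1))m}$ along one infinite sequence of sizes $m$, while a best approximation exists along another. In fixed dimension the exponent never exceeds $2^{O(m^2)}$.

## 1 Introduction

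A network of fixed size describes a set of functions, and learning is a search for an element of this set close to a target. Girosi and Poggio (1989) showed that for logistic units a closest element may fail to exist. They left the practical consequences open, and noted that an almost best approximation may be acceptable if it is cheap. In this paper we measure its cost by the size and precision of the weights.

The qualitative picture is now well developed. Gori et al. (1998) studied the closure of a set of networks. Petersen et al. (2021) proved non-closedness for most common nonlinearities, and observed that weights must diverge when no best approximation exists. On finite samples, nonexistence can occur for a set of data of positive measure (Lim et al., 2022), as it does for low rank tensors (de Silva and Lim, 2008). Gradient flow can diverge for polynomial targets (Kranz et al., 2025). On the positive side, there are existence theorems for Heaviside units (Kainen et al., 2003) and for ReLU units with continuous targets (Dereich and Kassing, 2023).

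Less is known about rates. The closest work is that of Mahan et al. (2021). They showed that weights of order $1/\epsilon$ suffice to approximate the derivative of the nonlinearity, and asked for the general relation between error and weight size in a fixed architecture. For a different problem, tensor scaling, Franks and Reichenbach (2021) showed that approximate minimizers can lie exponentially far away, when the dimension of the tensor grows.

We show that logistic networks can require a power of $1/\epsilon$ that doubles with every hidden unit. This happens with a single input, it survives perturbation of the target, and a generic continuous target meets it at infinitely many sizes. The cause is a resonance in the tail of the sigmoid, where $\sigma(t)=e^t-e^{2t}+e^{3t}-\cdots$. The second term of one unit can cancel the first term of a unit with twice its slope. In a chain of such cancellations, the third terms stay small only if the amplitude is squared at every link. The main work is to prove that, for suitable targets, every almost best network contains this chain.

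Section 2 states the results and section 3 collects some facts about sequences of networks. Section 4 constructs the chain and proves that it cannot be avoided. The last section draws consequences for learning and lists open questions. Appendix A deals with very steep units, and Appendix B proves the general upper bound.

## 2 Most targets require very large weights at some sizes

Let $U=[0,1]^d$ with $d\ge1$, let $\sigma(t)=(1+e^{-t})^{-1}$, and let $\sigma^m$ be the set of functions
$$F(x)=\sum_{i=1}^m c_i\,\sigma(w_i\cdot x+\theta_i),\qquad x\in U .$$
Those that can be written with all $|c_i|,|w_i|,|\theta_i|\le R$ form the compact set $\sigma^m_R$. Norms and distances are those of $L_2(U)$ unless indicated, and $C[U]$ carries the uniform topology. The loss caused by bounding the weights is
$$\Delta_m(f,R)=\operatorname{dist}(f,\sigma^m_R)-\operatorname{dist}(f,\sigma^m).$$
The *weight exponent* $\kappa_m(f)$ is the infimum of the numbers $\kappa>0$ such that $\Delta_m(f,R)=O(R^{-1/\kappa})$. It vanishes if $f$ has a best approximation.

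For $m\ge2$ put
$$\alpha_m=3\cdot2^{m-2}-1,\qquad f_m(x)=x_1\sum_{j=0}^{m-2}e^{2^jx_1}-e^{2^{m-1}x_1}.$$
In the following statements, $\asymp$ means that the ratio of the two sides stays between positive constants as $R\to\infty$. The constants may depend on everything except $R$.

**Theorem 2.1** *Let $m\ge2$ and $1\le p\le\infty$. The $L_p$ distance from $f_m$ to $\sigma^m_R$ is $\asymp R^{-1/\alpha_m}$. More generally, let $s\ge0$ be an integer and $M=(s+1)m$. Then $\sum_{l=0}^sf_m(\pi^lx)$ is a uniform limit of elements of $\sigma^M$, and its $L_p$ distance to $\sigma_R^{M+s}$ is $\asymp R^{-1/\alpha_m}$.*

The second part shows that an exponential exponent can survive any fixed number of spare units. The next two theorems are our main results.

**Theorem 2.2** *For every nonempty open $V\subset C[U]$ there is an integer $k\ge0$ with the following property. For each $m\ge2$, $V$ contains a nonempty open set of functions $f$ such that*
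$$\Delta_{k+m}(f,R)\asymp R^{-1/\alpha_m}.$$
*If $0\in V$, one can take $k=0$.*

**Theorem 2.3** *For all $f$ in a residual subset of $C[U]$,*
$$\limsup_{m\to\infty}\kappa_m(f)^{1/m}\ge2,$$
*and $f$ has a best approximation from $\sigma^m$ for infinitely many $m$.*

Thus the upper limit cannot be replaced by a lower limit. Finally, the exponent is always finite and at most exponential in $m^2$.

**Theorem 2.4** *There is a constant $C_d$ such that $\kappa_m(f)\le2^{C_dm^2}$ for all $m\ge1$ and all $f\in L_2(U)$.*

## 3 Basic facts about sequences of networks

We omit the index of a sequence and pass to subsequences freely. The notation $A\lesssim B$ means $A\le CB$ for all late terms, with $C$ independent of the index. We write $\mathbf e$ for the first coordinate vector.

A unit can be written as $cy/(1+y)$, where $y=qe^{w\cdot x}$ and $q=e^\theta$. To *reflect* a unit is to rewrite $c\sigma(t)$ as $c-c\sigma(-t)$. Reflecting a set $S$ of units produces the additive constant
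$$\beta=-\sum_{i\in S}c_i,\tag{1}$$
where the $c_i$ are the new output weights.

An *exponential polynomial* is a linear combination of terms $x^ae^{\lambda\cdot x}$, and the $\lambda$ are its *frequencies*. A sequence of functions $E/D$ is *tame* if:

- $E$ has a fixed number of such terms, with fixed multi-indices $a$, convergent real frequencies and arbitrary coefficients;
- $D$ is a product of a fixed number of factors $1+qe^{w\cdot x}$, with $q>0$ and with $q$ and $w$ convergent.

Sums of tame sequences are tame, and so are their multiples by arbitrary sequences of scalars. Networks of fixed size with bounded $w_i$ have a tame subsequence, since after reflections we may assume $q_i\le1$.

The lemmas of this section adapt classical compactness arguments for exponential sums (Schmidt, 1970; Braess, 1986).

**Lemma 3.1** *Along a tame sequence, the $L_p$ norms, $1\le p\le\infty$, on any two fixed boxes are comparable. If they are bounded, a subsequence converges locally uniformly on $\mathbb R^d$ to $E^*/D^*$, where $D^*=\lim D$ and $E^*$ is an exponential polynomial.*

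*If $d=1$, the frequencies of $E^*$ are limits of those of $E$. A frequency approached by only one term, with $a=0$, has a constant coefficient in $E^*$.*

**Proof.** In the variable $x_r$, the function $E$ is annihilated by $\prod(\partial_r-\lambda_r)^{a_r+1}$, the product being over its terms. This operator has a fixed order $L_r$ and convergent coefficients. Hence $E$ is a combination of products of the fundamental solutions of these $d$ equations, with coefficients $\partial^bE(0)$, $0\le b_r<L_r$.

These products converge locally uniformly to linearly independent analytic functions. Each of the norms is therefore comparable to $\max_b|\partial^bE(0)|$. If this quantity is bounded, a subsequence converges, and its limit solves the limiting equations. Finally, $D\ge1$ converges locally uniformly. □

**Lemma 3.2** *Let $G_1,\dots,G_r$ be tame. Suppose that all subsequential limits of scalar multiples of $G_l$ lie in a linear space $V_l$ of functions on $\mathbb R^d$, and that the sum of the $V_l$ is direct. Then $\|G_l\|\lesssim\|G_1+\dots+G_r\|$ for every $l$.*

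**Proof.** Otherwise, divide by $\max_l\|G_l\|$ and apply Lemma 3.1. This gives elements of the $V_l$, not all zero, with sum zero. □

A sequence of units is *steep* if $|w_i|\to\infty$. We may assume that $w_i/|w_i|$ converges, and that $(w_i\cdot x+\theta_i)/|(w_i,\theta_i)|$ converges to a nonzero affine function $\ell_i$. The zero sets of the $\ell_i$ cut the interior of $U$ into open *cells*. For a cell $\Omega$, let $\beta_\Omega$ be the sum of the $c_i$ over the steep units with $\ell_i>0$ on $\Omega$.

**Lemma 3.3** *Let $F$ be the sum of a tame sequence $G$ and a fixed number of steep units. For each cell $\Omega$,*
$$\|G+\beta_\Omega\|_1\lesssim\|F\|_1,$$
*and $F-G-\beta_\Omega$ is $o(\|F\|_1)$ in $L_1$ on compact subsets of $\Omega$.*

The proof is in Appendix A. It requires no bound on the $c_i$.

## 4 Networks and chains of cancellations

### 4.1 A chain of units

Put $n=m-1$. Consider a sum $G$ of $m$ units $c_jy_j/(1+y_j)$, indexed by $j=*,0,1,\dots,n-1$, where $y_j=q_je^{w_j\cdot x}$. Define
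$$A_j=c_jq_j,\qquad B_{-1}=-A_*,\qquad B_0=A_0q_0+A_*q_*,\qquad B_j=A_jq_j\quad(j\ge1),$$
$$v_0=w_*,\qquad v_j=2w_{j-1}\quad(1\le j\le n).$$
For the first two units put $u_r=c_*y_*^r+c_0y_0^r$, $Y=y_*+y_0$ and $Z=y_*y_0$. Then $u_{r+2}=Yu_{r+1}-Zu_r$, and
$$u_2=B_0e^{v_1\cdot x}+T,\qquad T=A_*q_*(e^{2w_*\cdot x}-e^{2w_0\cdot x}).$$
The identity $y/(1+y)=y-y^2+y^3/(1+y)$ gives
$$G=\sum_{j=0}^nP_j+\sum_{j=0}^{n-1}\rho_j,\qquad P_j=A_je^{w_j\cdot x}-B_{j-1}e^{v_j\cdot x}-\mathbf 1_{j=1}T.\tag{2}$$
Here the first term of $P_n$ is absent, $P_0=u_1$, and
$$\rho_0=\frac{u_3+Zu_2}{1+Y+Z}=\frac{(Y+Z)u_2-Zu_1}{1+Y+Z},\qquad\rho_j=\frac{c_jy_j^3}{1+y_j}\quad(j\ge1).\tag{3}$$

For $0\le j<n$ put
$$\delta_j=w_j-v_j,\qquad a_j=A_j-B_{j-1},\qquad b_j=A_j\delta_j,$$
and set $a_n=-B_{n-1}$, $b_n=\delta_n=0$. For bounded $\delta_j$, Taylor's formula gives on $U$
$$P_j+\mathbf 1_{j=1}T=e^{v_j\cdot x}\Big(a_j+b_j\cdot x+\tfrac12(b_j\cdot x)(\delta_j\cdot x)+O(|b_j||\delta_j|^2)\Big).\tag{4}$$

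We are thus led to the functions
$$g_\xi(x)=\tilde H(x)+\sum_{j=0}^{n-1}(a_j+b_j\cdot x)e^{2^jw\cdot x}+a_ne^{2^nw\cdot x},$$
where $\tilde H\in\sigma^k$. The vector $\xi$ lists $w$, the $a_j$, the $b_j$ with $j<n$, and the parameters of $\tilde H$.

**Proposition 4.1** *If $a_n<0$, the uniform distance from $g_\xi$ to $\sigma_R^{k+m}$ is $O(R^{-1/\alpha_m})$.*

**Proof.** Let $\eta>0$ be small. Start from $B_{n-1}=-a_n$, and for $j=n-1,\dots,1$ set
$$q_j=\eta/B_j,\qquad A_j=B_j^2/\eta,\qquad B_{j-1}=A_j-a_j.$$
Then set
$$q_*=\eta/B_0,\qquad q_0=2q_*,\qquad A_0=B_0^2/\eta-a_0,\qquad A_*=a_0-A_0,$$
$$w_0=w,\qquad w_*=w-b_0/A_0,\qquad w_j=2w_{j-1}+b_j/A_j\quad(j\ge1).$$
These choices agree with the definitions above. For $j\ge0$, $B_j$ is positive and of order $\eta^{-(2^{n-1-j}-1)}$.

The quantities $\delta_j$, $v_j-2^jw$, $T$ and $\rho_j$ are all $O(\eta)$. Equations 2 and 4 therefore give $\tilde H+G=g_\xi+O(\eta)$. The output weights $A_j/q_j$ are $O(B_0^3/\eta^2)=O(\eta^{-\alpha_m})$, and the thresholds $\log q_j$ are $O(\log(1/\eta))$. □

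### 4.2 The slopes of the chain are forced

In dimension one, a *tail unit* is a sequence of units with $q\to0$ and $w\to\omega>0$. We call $\omega$ its frequency.

**Lemma 4.1** *Let $d=1$. If a sum of $r$ tail units converges to $f_m$, then $r\ge m$. If $r=m$, the frequencies are $1$ together with $1,2,\dots,2^{m-2}$.*

**Proof.** List the units by increasing frequency and divide the list into blocks. A new block starts whenever a frequency exceeds the sum of the frequencies in the current block.

Consider a block of $u$ units, with least frequency $\omega$ and sum of frequencies $\Lambda$. Each unit after the first at most doubles the running sum, so
$$\Lambda\le2^{u-1}\omega.\tag{5}$$
Equality holds only for the frequencies $\omega,\omega,2\omega,4\omega,\dots$.

The sum of the units in the block is
$$\frac{\sum_{S\ne\emptyset}\big(\sum_{i\in S}c_i\big)\prod_{i\in S}y_i}{\prod_i(1+y_i)},\tag{6}$$
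where $S$ runs over subsets of the block. The denominator tends to $1$. By Lemma 3.1, limits of multiples of this sum are exponential polynomials with frequencies in $[\omega,\Lambda]$. Only the full subset has limiting frequency $\Lambda$, so no limit contains the term $xe^{\Lambda x}$.

The intervals belonging to different blocks are disjoint. By Lemma 3.2 each block sum is bounded, and hence converges to the part of $f_m$ with frequencies in its interval. Thus each of the $m-1$ terms $xe^{2^jx}$ belongs to a block with
$$2^j\in[\omega,\Lambda)\subset[\omega,2^{u-1}\omega).$$
The last interval contains exactly $u-1$ integer powers of two. Summing over the blocks gives
$$m-1\le r-(\text{number of blocks}).$$

Hence $r\ge m$, and if $r=m$ there is one block. Its interval contains both $1$ and $2^{m-1}$. This forces $\omega=1$ and equality in (5). □

**Lemma 4.2** *Let $d=1$, let $H$ be a fixed network, and let $g$ be a fixed exponential polynomial with positive frequencies, possibly zero. Let $F$ be a sequence of networks of fixed size with $\epsilon=\|F-H-g\|_1\to0$.*

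*After passing to a subsequence and reflecting, divide the units into steep units, tail units with sum $G$, and other units with convergent $q$ and $w$, with sum $G'$. Then, for suitable constants $\beta$,*
$$\|G-g\|+\|G'+\beta-H\|\lesssim\epsilon.$$

**Proof.** Lemma 3.3, applied to $F-H-g$, gives $\|(G-g)+(G'+\beta-H)\|\lesssim\epsilon$. Limits of multiples of $G-g$ are exponential polynomials with positive frequencies.

Write $G'+\beta-H$ over the common denominator $\prod(1+y_i)$, and let $\Lambda$ be the sum of the positive limiting slopes of its units. None of these is a tail unit, so a positive limiting slope implies $\lim q_i>0$. The limiting denominator is therefore at least a positive multiple of $e^{\Lambda x}$, while the limiting frequencies of the numerator are at most $\Lambda$.

Limits of multiples of $G'+\beta-H$ thus grow at most polynomially as $x\to+\infty$. No nonzero exponential polynomial with positive frequencies does so, and Lemma 3.2 applies. □

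We call $H=\sum_{l=1}^k\gamma_l\sigma(\nu_l\cdot x+\tau_l)$ *regular* if:

- no nonempty subfamily of the $\gamma_l$ has sum zero;
- the numbers $1,\mathbf e\cdot\nu_1,\dots,\mathbf e\cdot\nu_k$ are nonzero and have pairwise irrational ratios.

We allow $k=0$ and $H=0$. Networks are dense in $C[U]$ (Cybenko, 1989). By perturbing parameters and adding small units, so are the regular networks with at least any prescribed number of units.

We identify the units of $H$ by their complex poles, an idea used by Fefferman (1994). In one variable, $\sigma(\nu x+\tau)$ has its poles at $(-\tau+(2r+1)\pi i)/\nu$, $r\in\mathbb Z$. This set determines $(\nu,\tau)$ up to a common sign. Two units can share a pole only if their slopes have a rational ratio.

**Lemma 4.3** *Let $H$ be regular with $k$ units. Let $g=f_m$, or else $g=0$ and $m=0$. Suppose that $F\in\sigma^{k+m}$ and $F\to H+g$ in $L_1(U)$. Along a subsequence and after reflections,*
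$$F=\beta+\tilde H+G,$$
*where $\beta$ is given by (1) and tends to zero, and the parameters of $\tilde H$ tend to those of $H$.*

*If $m\ge2$, there are $d$ lines parallel to $\mathbf e$, with affine hull $\mathbb R^d$, on each of which $G\to f_m$ and $G$ consists of $m$ tail units with the frequencies of Lemma 4.1.*

**Proof.** First let $d=1$. By Lemmas 4.2 and 4.1 there are at least $m$ tail units. Also $G'+\beta\to H$, so Lemma 3.1 gives $H=E^*/D^*$, where $D^*$ is the limiting denominator of $G'$.

Every pole of $H$ is a zero of $D^*$. For each $l$, therefore, $G'$ has a unit with $\lim q>0$ whose limiting slope is a nonzero rational multiple of $\nu_l$. These $k$ units are distinct. Together with $m$ tail units, they exhaust the network.

The limits of these $k$ sigmoids have disjoint sets of poles. Together with the constant $1$ they are linearly independent, so their coefficients converge. Comparing poles shows that, after reflections, their parameters tend to those of $H$. Then $\beta=F-\tilde H-G\to0$.

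For $d>1$, a subsequence converges in $L_1$ on almost every line through $U$ parallel to $\mathbf e$. Choose $d$ such lines with affine hull $\mathbb R^d$, and apply the first case to each. The role of a unit, and whether it is reflected, are determined by $\lim\mathbf e\cdot w_i$, so they are the same on all the lines. The affine arguments of the units of $\tilde H$ converge on these lines, and hence everywhere. □

### 4.3 The error of the chain has a sign

Fix a regular $H$ and $m\ge2$, and put $g_0=H+f_m$. This is $g_{\xi_0}$ for the vector $\xi_0$ with $\tilde H=H$, $w=\mathbf e$, $a_n=-1$, and $a_j=0$, $b_j=\mathbf e$ for $j<n$.

The derivatives of $H$ with respect to its parameters are linearly independent modulo exponential polynomials. Indeed, a combination of them has the form $\sum_l(C_l\sigma_l+L_l\sigma_l')$, where $L_l$ is affine and $\sigma_l,\sigma_l'$ are evaluated at $\nu_l\cdot x+\tau_l$. Suppose that it is entire on every line parallel to $\mathbf e$. The infinitely many double poles of $\sigma_l'$ force $L_l=0$, and the simple poles of $\sigma_l$ then force $C_l=0$.

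Let $W$ be the span of these derivatives and of the functions $Q(x)e^{2^jx_1}$, with $0\le j\le n$ and $Q$ a polynomial of degree at most two. The functions $e^{3\cdot2^jx_1}$ are linearly independent modulo $W$. There is consequently a continuous $\psi$ with
$$\psi\perp W,\qquad\langle\psi,e^{3\cdot2^jx_1}\rangle=1\quad(0\le j<n).\tag{7}$$

The derivatives of $g_\xi$ at $\xi_0$ belong to $W$. They are linearly independent, since the term $x_re^{2^nx_1}$ occurs only in the derivative with respect to the $r$th coordinate of $w$. Near $\xi_0$ we therefore have, for any $p$,
$$|\xi-\xi_0|\lesssim\|g_\xi-g_0\|_p\lesssim|\xi-\xi_0|,\qquad|\langle\psi,g_\xi-g_0\rangle|\lesssim|\xi-\xi_0|^2.\tag{8}$$

**Proposition 4.2** *There are $C,\epsilon_0>0$ with the following property. For every network $F$ with $k+m$ units and $\epsilon=\|F-g_0\|_1\le\epsilon_0$, there are $\xi$ and $\eta>0$ such that:*

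1. *$|\xi-\xi_0|+\eta\le C\epsilon$;*
2. *$\|F-g_\xi\|_\infty\le C\eta$ and $\langle\psi,F-g_\xi\rangle\ge\eta/2$;*
3. *$\max_i|c_i|\ge\eta^{-\alpha_m}/C$;*
4. *two of the numbers $\mathbf e\cdot w_i$ lie in $[1/2,2]$, are distinct, and differ by at most $C\eta^{2^{m-1}-1}$.*

**Proof.** It suffices to obtain these conclusions, with some $C$, along a subsequence of any sequence $F\to g_0$. Indeed, if the proposition failed, we could choose the $r$th network within $1/r$ of $g_0$ and violating them for $C=r$.

Apply Lemma 4.3 and use the notation of section 4.1, with $\mathbf e\cdot w_*\to1$ and $\mathbf e\cdot w_j\to2^j$.

*Step 1: the terms converge separately.* Assume for now that $w_*\to\mathbf e$ and $w_j\to2^j\mathbf e$, which is automatic if $d=1$. Then all $q_j\to0$.

We use the following observation. Suppose that $w,v\to\omega\mathbf e$ and that $Ae^{w\cdot x}-Be^{v\cdot x}\to x_1e^{\omega x_1}$ on the $d$ lines. Then
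$$A(w-v)\to\mathbf e,\qquad A-B\to0,\tag{9}$$
and in particular $|A|\to\infty$ and $B/A\to1$. To see this, divide by $e^{v\cdot x}$ and subtract the values at $d+1$ affinely independent points. This gives the first limit, and the value at one point then gives the second.

On each line, limits of multiples of $P_0$, $P_1$ and $G-P_0-P_1$ have frequencies $1$, $2$ and at least $3$, respectively. For the last sequence we use the first expression for $\rho_0$ in (3). By Lemma 3.2, $P_0$ and $P_1$ converge to the corresponding terms of $f_m$.

Applying (9) to $P_0$ gives
$$T=q_*\big(2x_1e^{2x_1}+o(1)\big).\tag{10}$$
The convergence of $P_1$ now gives $|B_0|\to\infty$ if $n\ge2$, by (9), and $B_0\to1$ if $n=1$. In both cases $u_2=B_0(e^{2x_1}+o(1))$, while $u_1$ is bounded. Put
$$\eta_0=(q_0+q_*)B_0,\qquad\eta_j=q_jB_j\quad(1\le j<n).$$
Since $q_0$ and $q_*$ are positive, $Y=(q_0+q_*)(e^{x_1}+o(1))$ and $Z=o(q_0+q_*)$. Hence (3) yields
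$$\rho_j=\eta_j\big(e^{3\cdot2^jx_1}+o(1)\big)\qquad(0\le j<n).\tag{11}$$

All the terms of (2) now have different limiting frequencies. A second application of Lemma 3.2 on the lines, followed by (9), shows that
$$\eta_j\to0,\quad a_j\to0,\quad b_j\to\mathbf e\quad(0\le j<n),\qquad B_{n-1}\to1.\tag{12}$$

*Step 2: the assumption of Step 1 holds.* Let a prime denote the last $d-1$ coordinates. Apply the one-dimensional case of Step 1 on each of our lines $x'=z$. It gives
$$A_je^{w_j'\cdot z}(\mathbf e\cdot\delta_j)\to1,\qquad A_*e^{w_*'\cdot z}(\mathbf e\cdot\delta_0)\to-1.$$
Taking ratios for the $d$ affinely independent values of $z$, we find $w_j'\to0$ and $w_*'\to0$.

*Step 3: the amplitudes are repeatedly squared.* For $1\le j<n$ we have $A_j=B_j/q_j$ and $B_{j-1}/A_j\to1$. Descending from $B_{n-1}\to1$, we see that $B_0,\dots,B_{n-1}$ are positive and bounded away from zero. Thus *all the $\eta_j$ are positive*.

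Let $\eta=\sum_j\eta_j$. Since $A_j=B_j^2/\eta_j$, we have $B_{j-1}\gtrsim B_j^2/\eta$ for $1\le j<n$. Therefore
$$B_0\gtrsim\eta^{-(2^{n-1}-1)}.$$
The definition of $B_0$ and the limit $A_*/A_0\to-1$ give
$$|A_0|,|A_*|\gtrsim\frac{B_0}{q_0+q_*}=\frac{B_0^2}{\eta_0},\qquad|c_0|,|c_*|\gtrsim\frac{B_0^3}{\eta_0^2}.\tag{13}$$
This proves assertion 3, because $3(2^{n-1}-1)+2=\alpha_m$. It also proves assertion 4, because $A_0(\mathbf e\cdot\delta_0)\to1$.

*Step 4: no unit has been reflected.* The recurrence for $u_r$ at $x=0$ gives
$$c_0+c_*=\frac{(q_0+q_*)a_0-B_0}{q_0q_*},$$
so $|c_0+c_*|\gtrsim B_0^3/\eta_0^2$ as well. For $1\le j<n$,
$$c_j=B_j^3/\eta_j^2=A_j^2/B_j\lesssim B_{j-1}^2.$$
Thus each of $c_0$, $c_*$ and $c_0+c_*$ diverges and dominates all $c_j$ with $j\ge1$. Each such $c_j$ in turn diverges and dominates the later ones.

If the set $S$ in (1) contained a unit of $G$, then $|\beta|$ would tend to infinity. If it were a nonempty set of units of $\tilde H$, then $\beta$ would have a nonzero limit, by regularity. Hence $S$ is empty and $\beta=0$.

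*Step 5: expansion of the error.* Form $\xi$ from $\tilde H$, $w=w_0$ and the $a_j,b_j$. By (12), $\xi\to\xi_0$.

Step 3 gives $|A_j|\gtrsim1/\eta$ and $q_*\lesssim\eta$. Consequently $\delta_j=O(\eta)$ and $v_j-2^jw=O(\eta)$. Equations 2, 4, 10 and 11 now give, uniformly on $U$,
$$F-g_\xi=\sum_{j=0}^{n-1}\eta_je^{3\cdot2^jx_1}+\sum_{j=0}^nQ_j(x)e^{2^jx_1}+o(\eta),$$
where the $Q_j$ have degree at most two and coefficients $O(\eta)$. By (7), $\langle\psi,F-g_\xi\rangle=\eta+o(\eta)$. This proves assertion 2.

Finally, assertion 2 and (8) give $|\xi-\xi_0|\lesssim\epsilon+\eta$ and $\eta\lesssim\epsilon+|\xi-\xi_0|^2$. Since $\epsilon,\eta\to0$, assertion 1 follows. □

### 4.4 From one target to most targets

**Proof of Theorem 2.1.** Proposition 4.1, applied to each summand, gives the upper bounds. Assertions 1 and 3 of Proposition 4.2, with $H=0$, show that networks in $\sigma^m$ near $f_m$ satisfy
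$$\max_i|c_i|\gtrsim\|F-f_m\|_1^{-\alpha_m}.\tag{14}$$
This proves the case $s=0$.

For general $s$ we may take $d=1$, by restricting each network to a line on which its $L_1$ error is at most the average. Consider a sequence in $\sigma^{M+s}$ with $L_1$ error $\epsilon\to0$. By Lemma 4.2, the sum of its tail units has error $O(\epsilon)$.

Group these units by the classes of their frequencies modulo multiplication by positive rationals. Let $G_l$ be the sum for the class of $\pi^l$. By (6), limits of multiples of a group have all their frequencies in its class. Lemma 3.2 therefore gives
$$\|G_l-f_m(\pi^l\,\cdot)\|\lesssim\epsilon\qquad(0\le l\le s).$$
Since $M+s<(s+1)(m+1)$, some $G_l$ has at most $m$ units. Applying (14) to $G_l(x/\pi^l)$ gives $\max_i|c_i|\gtrsim\epsilon^{-\alpha_m}$. This holds along a subsequence of every such sequence, which proves the lower bound. □

**Proof of Theorem 2.2.** Fix a regular $H$ with $k$ units, and let $g_0$ and $\psi$ be as in section 4.3. We first prove the stated rate for all
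$$f=g_0-t\psi+h,\qquad\|h\|<t^2,\tag{15}$$
where $t>0$ is sufficiently small. Until (16), all constants are independent of $t$ and $h$.

Put $e_f=\operatorname{dist}(f,\sigma^{k+m})$. By Proposition 4.1, $e_f\le\|f-g_0\|\le t\|\psi\|+t^2$. Let $F\in\sigma^{k+m}$ satisfy $\|f-F\|\le e_f+t^2$. Then
$$\|F-g_0+t\psi\|\le t\|\psi\|+3t^2.$$
In particular $\|F-g_0\|=O(t)$, so Proposition 4.2 applies. Squaring gives
$$\|F-g_0\|^2+2t\langle\psi,F-g_0\rangle\le Ct^3.$$
Assertions 1 and 2, together with (8), give $\langle\psi,F-g_0\rangle\ge-C\|F-g_0\|^2$. For small $t$ it follows that $\|F-g_0\|=O(t^{3/2})$, and so $g_\xi-f=t\psi+O(t^{3/2})$ in $L_2$. Using assertion 2 again,
$$\|f-F\|^2\ge\|f-g_\xi\|^2+2\langle g_\xi-f,F-g_\xi\rangle\ge\|f-g_\xi\|^2+\tfrac12t\eta.\tag{16}$$

All the vectors $\xi$ that arise lie in a closed ball $K$ about $\xi_0$ on which $a_n<0$. By Proposition 4.1, $\|f-g_\xi\|\ge e_f$ on $K$. With $t$ now fixed, (16) gives
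$$\eta\lesssim\|f-F\|-e_f.\tag{17}$$
Assertion 3 then yields $\Delta_{k+m}(f,R)\gtrsim R^{-1/\alpha_m}$.

Inequality (16) also shows that the minimum of $\|f-g_\xi\|$ over $K$ equals $e_f$. Proposition 4.1, applied at a minimizing $\xi$, gives the matching upper bound.

Given $V$, choose a regular $H\in V$, taking $H=0$ if $0\in V$. For each $m$ choose $\lambda>0$ with $H+\lambda f_m\in V$. Apply the result to the regular network $H/\lambda$, and multiply the targets (15) by $\lambda$. This does not change the rate. For small $t$, the resulting $L_2$ ball has its center in $V$, so its intersection with $V$ is open and nonempty. □

**Proof of Theorem 2.3.** Fix an integer $r\ge2$. Since $\alpha_m\ge2^{m-1}$, Theorem 2.2 gives a dense open set of functions $f$ such that $\kappa_M(f)\ge2^{(1-1/r)M}$ for some $M\ge r$.

Next let $H$ be regular with $k\ge r$ units. By Lemma 4.3 with $g=0$, there are $\epsilon_1,R>0$ such that all elements of $\sigma^k$ within $\epsilon_1$ of $H$ belong to $\sigma^k_R$. If $\|f-H\|<\epsilon_1/2$, every element of $\sigma^k$ at least as close to $f$ as $H$ is lies in this compact set. Thus $f$ has a best approximation from $\sigma^k$, and we obtain a second dense open set.

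The intersection of both sets over all $r$ is the required residual set. □

## 5 Conclusions

### 5.1 Consequences for learning

Consider a target in one of the open sets of Theorem 2.2, which may be taken to be a polynomial. With ten hidden units and $k=0$, an error within $\epsilon$ of the infimum already requires weights of order $\epsilon^{-767}$. For general $k$ and $m$ there are two further consequences.

*Precision.* By (17) and assertion 4 of Proposition 4.2, two input weights in $[1/2,2]$ must differ by a nonzero amount of size $O(\epsilon^{2^{m-1}-1})$. In fixed or floating point notation, one of them needs at least
$$(2^{m-1}-1)\log_2(1/\epsilon)-O(1)$$
binary digits, whatever the learning algorithm.

*Time.* Along the gradient flow of $\mathcal L=\|f-F\|^2$, the parameters move by at most $\sqrt{t\mathcal L(0)}$ in time $t$. This standard bound follows from the Cauchy–Schwarz inequality (see also Kranz et al., 2025). From every initial point, the error therefore exceeds its infimum by at least a constant times $t^{-1/(2\alpha_m)}$ for all large $t$.

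### 5.2 Open questions

In fixed dimension, the largest weight exponent lies between $3\cdot2^{m-2}-1$ and $2^{O(m^2)}$. We do not know whether it is $2^{O(m)}$.

Our compactness arguments give no estimate of the constants, of the size of the open sets, or of the accuracy at which the asymptotic rates begin to hold. Also, a residual set need not have large probability. It remains open whether exponential exponents are common for natural random targets.

## A Steep units do not interact with tame sequences

**Proof of Lemma 3.3.** Choose a unit vector $u$ that is orthogonal to none of the limits of $w_i/|w_i|$. Around any point of $\Omega$ take a closed box $J\subset\Omega$ with an edge parallel to $u$. Divide it along $u$ into lower, middle and upper thirds.

On $J$, each $w_i\cdot x+\theta_i$ eventually has constant sign, and $y_i=e^{-|w_i\cdot x+\theta_i|}\to0$ uniformly. Thus
$$F-G-\beta_\Omega=\sum_i\pm\frac{c_iy_i}{1+y_i}=S_++S_-,$$
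where $S_+$ contains the terms with $y_i$ increasing along $u$, and $S_-$ contains the others.

As in (6), write $S_+=N/D$. Here $D\to1$ uniformly on $J$, and $N$ is a combination of a fixed number $L$ of exponentials $e^{\lambda\cdot x}$ with $\lambda\cdot u\to+\infty$. Let $\mathcal T$ be the shift $x\mapsto x+hu$, where $Lh$ is one third of the length of $J$ along $u$. Then
$$\prod_\lambda(1-e^{-h\lambda\cdot u}\mathcal T)N=0,\qquad\text{so}\qquad|N(x)|\le o(1)\sum_{l=1}^L|N(x+lhu)|.$$

Put $s_\pm=\|S_\pm\|_{L_1(J)}$. Integration shows that the $L_1$ norm of $S_+$ on the lower two thirds is $o(s_+)$. Symmetrically, that of $S_-$ on the upper two thirds is $o(s_-)$.

Let $s_0=\|G+\beta_\Omega\|_1$. Lemma 3.1, applied on the middle third, gives
$$s_0\lesssim\|F\|_1+o(s_++s_-).$$
The outer thirds give
$$(1-o(1))s_\pm\le\|F\|_1+s_0+o(s_\mp).$$
Hence $s_0+s_++s_-\lesssim\|F\|_1$, and $S_++S_-$ is $o(\|F\|_1)$ in $L_1$ on the middle third. Finitely many such middle thirds cover any compact subset of $\Omega$. □

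## B The weight exponent is always finite

We reduce the problem to algebra and eliminate variables, in the spirit of the bound of Lehmkuhl and Lickteig (1989) for approximate tensor decompositions.

We use the following form of quantifier elimination (Basu et al., 2006, Theorem 14.16). Suppose that a subset of $\mathbb R^{N+2}$ is defined by signs of real polynomials of degree at most $D\ge2$. Then its projection on $\mathbb R^2$ is defined by signs of finitely many polynomials of degree at most $D^{O(N)}$.

**Proof of Theorem 2.4.** Take a minimizing sequence $F\in\sigma^m$ for $f$. It is bounded in $L_2$. We may assume that it has $r$ steep units and that the sum $G$ of the others is tame. Let $r'\le r$ be the number of distinct hyperplanes $\ell_i=0$ that meet the interior of $U$.

By Lemmas 3.3 and 3.1, we may assume that every $G+\beta_\Omega$ converges uniformly, and that $F$ converges almost everywhere to
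$$g=g_1+\sum_{l=1}^{r'}\gamma_l\chi_l.$$
Here the $\chi_l$ are indicator functions of half-spaces bounded by these hyperplanes, and $g_1=\lim(G+\beta)$ for suitable constants $\beta$. By Fatou's lemma, $\|f-g\|\le\operatorname{dist}(f,\sigma^m)$.

If $r'<r$, a spare unit with $w=0$ can supply $\beta$. If $r'=r$, each steep output weight is, up to sign, a difference $\beta_\Omega-\beta_{\Omega'}$, and so converges. Then $G$ itself converges, and we can take $\beta=0$ and $\chi_i=\mathbf 1_{\ell_i>0}$. In both cases, $g_1$ is a uniform limit of networks with $m-r'$ units and bounded input weights, say $|w_i|\le K$.

Each $\chi_l$ is within $O(R^{-1/2})$ in $L_2$ of a single unit with parameters $O(R)$. It remains to approximate $g_1$.

Along a subsequence, reflecting a fixed set of units makes all $q_i\le1$. Let $z=(c_i,q_i,w_i)_i$, and write the corresponding network, including the constant (1), as $N_z/D_z$. In each variable, $N_z$ and $D_z$ solve the differential equation of order at most $2^m$ whose characteristic roots are the subset sums of the corresponding input weights. By the proof of Lemma 3.1, $g_1=N^*/D^*$, where $N^*$ and $D^*$ solve the limiting equations.

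Thus $E_z=N_zD^*-N^*D_z$ solves, in each variable, an equation of fixed order $L\le4^m$, whose roots are sums of pairs of these roots. For $0<q_i\le1$ and $|w_i|\le K$, the roots are bounded and $D_zD^*$ is bounded above and away from zero. The proof of Lemma 3.1 shows that $\|N_z/D_z-g_1\|^2$ is then uniformly comparable to
$$Q(z)=\sum_{b\in\{0,\dots,L-1\}^d}\big(\partial^bE_z(0)\big)^2.$$
This is a polynomial of degree at most $2(d4^m+m+1)$ in at most $(d+2)m$ variables.

For $R\ge1$ put
$$\phi(R)=\min\{Q(z):|c_i|\le R,\ 1/R\le q_i\le1,\ |w_i|\le K\}.$$
Then $\phi(R)\to0$. By quantifier elimination, the set $\{(R,t):R\ge1,\ t\ge\phi(R)\}$ is defined by finitely many nonzero polynomials of degree at most $\mu=2^{O_d(m^2)}$. One of them vanishes at each boundary point $(R,\phi(R))$.

Write such a polynomial as $p(t)R^a$ plus terms of lower degree in $R$, with $p\ne0$. At these points $|p(\phi(R))|=O(1/R)$, while $|p(t)|\gtrsim t^\mu$ for small $t\ge0$. Hence $\phi(R)=O(R^{-1/\mu})$.

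The thresholds $\log q_i$ have size at most $\log R$. We conclude that $\Delta_m(f,R)=O(R^{-1/(2\mu)})$. □
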